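# Biorders, Partial Orders and the Entailment Problem for Belief Revision Postulates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of belief revision are given by lists of postulates, and much of the work in the area consists in finding out which postulates follow from which. We ask when this can be done by an algorithm. We consider universally quantified postulates on one-step revision of a fixed belief set, over all finite propositional languages. For the biorder-based operators of Booth and Varzinczak, which include the AGM and the interval order-based ones, every invalid entailment has a counterexample with quadratically many worlds, and hence logarithmically many atoms. Entailment is Π₂ᵖ-complete there, and every postulate can be translated into an equivalent first-order condition on the biorder. For revision based on partial orders, entailment is still decidable but is Tower-complete. For basic AGM revision it is undecidable, as is the question of whether a list of postulates characterises exactly the AGM operators. More generally, we show that each of the 32 combinations of five standard supplementary postulates, added to the basic ones, falls into one of these three cases, and we determine which.

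## 1 Introduction and Motivation

Since the work of Alchourrón, Gärdenfors and Makinson (1985), a new kind of belief revision has usually been introduced by a list of postulates. One then shows that the list matches a class of plausibility orderings, that certain other postulates follow from it, and that yet others do not. Each of these claims gets its own proof or counterexample.

A recent instance is the study by Booth and Varzinczak (2026) of revision based on *biorders*, in which each world has a plausibility interval whose length may be negative. They characterise these operators by two postulates on disjunctions, Disjunctive Overlap and Disjunctive Rationality. They then characterise several subclasses and their credibility-limited versions, one at a time, and ask for further meaningful conditions on credibility. This raises a general question. Given any finite list of postulates, can we compute what follows from it and which orderings it describes?

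Testing small languages does not obviously suffice. A premise must hold for *all* sentences, and it can demand the existence of worlds. Those worlds give rise to new sentences, to which the premise applies again. An entailment could therefore survive every test up to some enormous number of atoms and then fail.

We show that the two postulates characterising biorders keep this process short, and that neither of them does so alone. Our results concern universally quantified postulates on one-step revision of a fixed belief set in finite languages. The main cases are as follows.

| Revision operators | Entailment between postulates |
|---|---|
| based on total preorders, interval orders or biorders | Π₂ᵖ-complete |
| based on partial orders | Tower-complete |
| based on acyclic relations | undecidable |
| intersections of two interval order-based revisions | undecidable |
| basic AGM, with or without Subexpansion | undecidable |

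Section 2 fixes the notion of a postulate. Section 3 treats biorders and Section 4 partial orders. Section 5 gives the undecidability results and the full classification. Section 6 discusses related work. The proofs are in the Appendix.

## 2 Formal Preliminaries and Conventions

### 2.1 Revision Operators

Fix a consistent belief set $\mathcal{KB}$ over a finite non-empty set of atoms, and let $W$ be the set of valuations. Suppose that $\bullet$ returns deductively closed sets, respects logical equivalence, and satisfies $\alpha\in\mathcal{KB}\bullet\alpha$ and $\mathcal{KB}\bullet\top=\mathcal{KB}$. Then $\bullet$ is described by the function $C$ that takes the models of $\alpha$ to the models of $\mathcal{KB}\bullet\alpha$.

**Definition 1 (Structure, Operator).** A **structure** is a pair $(W,C)$, where $W$ is a finite non-empty set of worlds and $C(S)\subseteq S$ for each $S\subseteq W$. It is an **operator** over $n\geq1$ atoms if $|W|=2^n$ and $C(W)\neq\emptyset$. Its **restriction** to a non-empty $X\subseteq W$ is obtained by restricting $C$ to the subsets of $X$.

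In these terms, the familiar postulates read as follows (cf. Rott 2001).

| Name | Condition |
|---|---|
| Inclusion | $C(W)\cap S\subseteq C(S)$ |
| Vacuity | if $C(W)\cap S\neq\emptyset$, then $C(S)\subseteq C(W)$ |
| Consistency | if $S\neq\emptyset$, then $C(S)\neq\emptyset$ |
| **DO** (Disjunctive Overlap) | $C(S\cup T)\subseteq C(S)\cup C(T)$ |
| **SE** (Subexpansion) | if $C(S)\cap T\neq\emptyset$, then $C(S\cap T)\subseteq C(S)$ |
| **DR** (Disjunctive Rationality) | $C(S)\subseteq C(S\cup T)$ or $C(T)\subseteq C(S\cup T)$ |
| **CCM** (Consistent Cautious Monotony) | if $\emptyset\neq C(S)\subseteq T$, then $C(S\cap T)\subseteq C(S)$ |
| **WDR** (Weak Disjunctive Rationality) | $C(S)\cap C(T)\subseteq C(S\cup T)$ |

An operator is *basic* if it satisfies the first three. We call the other five *supplementary*. For a set $\Sigma$ of supplementary postulates, $\mathsf B(\Sigma)$ is the class of basic operators satisfying $\Sigma$. The AGM operators form the class $\mathsf B(\mathrm{DO},\mathrm{SE})$.

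A *biorder* on $W$ is a relation given by two rank functions $L,U:W\to\mathbb N$, with $x\preceq y$ iff $L(x)\leq U(y)$. Writing $U(S)=\min_{y\in S}U(y)$, it generates the structure
$$C(S)=\{x\in S\mid L(x)\leq U(S)\}.$$
A world $z$ is *dissonant* if $U(z)<L(z)$. An *interval order* is a biorder without dissonant worlds. Operators generated by biorders and by interval orders are called BOB and IOB operators, respectively.

We use two known representation results.

- An operator is a BOB operator iff it satisfies DO and DR (Booth and Varzinczak 2026, Theorem 3; Inclusion follows from DO).
- A structure satisfies Consistency, DO, CCM and WDR iff $C$ selects the minimal elements under a strict partial order (cf. Moulin 1985; Katsuno and Mendelzon 1991).

### 2.2 Postulates and Entailment

**Definition 2 (Postulate).** **Terms** are built from sentence variables and $\top$ using $\neg$, $\wedge$ and a unary symbol $c$. An assignment of sets of worlds to the variables gives each term a value, with $c$ interpreted by $C$. A **test** $t\equiv\bot$ says that the value of $t$ is empty. A **postulate** is a Boolean combination of tests. A structure **satisfies** a postulate if it is true under every assignment, and **refutes** it otherwise.

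Thus $c(\alpha)$ stands for $\mathcal{KB}\bullet\alpha$ and $c(\top)$ for $\mathcal{KB}$. Both $s\models t$ and $s\equiv t$ can be written as tests. All the conditions in the table are postulates. Definition 2 is the notion of Turán and Yaggie (2014), without equality between worlds.

Nesting of $c$ is only a convenience, since a subterm can be named by a fresh variable in an antecedent. For the same reason we may count repeated subterms once when measuring size.

The *rank* of a postulate $\varphi$ is the number of its distinct subterms of the form $c(t)$. Its *weight* $w(\varphi)$ is its rank plus the number of its tests. We often use the *layers*
$$\Lambda_0=c(\top),\qquad \Lambda_{i+1}=c(\neg\Lambda_0\wedge\dots\wedge\neg\Lambda_i).$$

**Definition 3 (Entailment).** Let $\mathsf K$ be a class of operators. A set $\Gamma$ of postulates **entails** $\varphi$ **over** $\mathsf K$ if every operator in $\mathsf K$ that satisfies $\Gamma$ also satisfies $\varphi$. The **entailment problem** for $\mathsf K$ is to decide this, given a finite $\Gamma$ and $\varphi$.

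The number of atoms is not part of the input, so an entailment has to hold in every finite language.

## 3 Entailment over Biorders

### 3.1 Small Counterexamples

A few worlds are enough to keep a conclusion false.

**Lemma 1.** *If a structure generated by a biorder refutes $\varphi$, then there is a set $X_0$ of at most $w(\varphi)$ worlds such that every restriction containing $X_0$ refutes $\varphi$.*

The difficulty is to keep the premises true, since postulates need not survive restriction. Write $x\lhd y$ if $U(x)<L(y)$ and $U(x)\leq U(y)$. This relation is transitive, and $z\lhd z$ holds exactly when $z$ is dissonant. Moreover,
$$\text{if } x\lhd y \text{ and } x\in S,\text{ then } y\notin C(S).\tag{1}$$

**Definition 4 (Core).** Let $X\subseteq W$ and $y\in W$.

- The world $y$ is **$m$-deep** over $X$ if there are $x_0,\dots,x_m\in X$, not necessarily distinct, with $x_0\lhd\dots\lhd x_m\lhd y$.
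- A **stand-in** for $y$ is an $x\in X$ such that $U(x)\leq U(y)$ and, for all $u\in X$, $L(x)\leq U(u)$ iff $L(y)\leq U(u)$.

The set $X$ is an **$m$-core** if every world outside $X$ is $m$-deep over $X$ or has a stand-in.

A stand-in can imitate a missing world under every assignment. For a deep world, the imitator depends on the assignment: $m$ revisions cannot reach all of $m+1$ worlds in a chain, and any world they miss will do.

**Lemma 2.** *Restriction to an $m$-core preserves every postulate of rank at most $m$.*

**Lemma 3.** *If $X_0\subseteq W$ and $(m+1)(|X_0|+2)\leq N\leq|W|$, then $X_0$ is contained in an $m$-core with exactly $N$ worlds.*

These lemmas give our first main result.

**Theorem 1.** *Let $\Gamma$ be a set of postulates of rank at most $m$, where $m\geq1$. If $\Gamma$ does not entail $\varphi$ over the BOB operators, then some BOB operator over at most*
$$\big\lceil\log_2\big((m+1)(w(\varphi)+2)\big)\big\rceil$$
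*atoms satisfies $\Gamma$ and refutes $\varphi$.*

The bound does not depend on the number of premises, which may even be infinite. For instance, five atoms settle every entailment over the BOB operators between postulates with rank at most three and at most three tests. The bound on the number of worlds is optimal up to a constant factor, as the next example shows.

**Example 1.** Let $q\geq2$ and $m\geq1$, and put $\mathrm{tr}_i(\alpha)=\Lambda_i\wedge c(\alpha\vee\Lambda_i)$. For $1\leq i<m$, let $\psi_i$ be the following postulate:

> if $\alpha$ and $\beta$ are consistent, $\alpha\models\mathrm{tr}_i(\gamma)$ and $\beta\models\Lambda_i\wedge\neg\mathrm{tr}_i(\gamma)$, then $\mathrm{tr}_{i+1}(\alpha)\subsetneq\mathrm{tr}_{i+1}(\beta)\subsetneq\Lambda_{i+1}$.

Let $\varphi$ deny that $\mathrm{tr}_1(\gamma_1)\subsetneq\dots\subsetneq\mathrm{tr}_1(\gamma_q)\subsetneq\Lambda_1$. The premises have rank at most $m+4$, and $w(\varphi)\leq3q+2$.

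Give each $x\in\{0,\dots,(m+1)q-1\}$ the interval $[x,x+q-1]$. The layers are consecutive blocks of $q$ worlds, and every $\mathrm{tr}_i(\gamma)$ is an initial segment of $\Lambda_i$. For non-empty $\alpha\subseteq\Lambda_i$ we have $\mathrm{tr}_{i+1}(\alpha)=\{y\in\Lambda_{i+1}\mid y<q+\min\alpha\}$. So every $\psi_i$ holds and $\varphi$ fails. This structure is an operator whenever $q$ and $m+1$ are powers of two.

Now take any counterexample. Suppose $S_1\subsetneq\dots\subsetneq S_q\subsetneq S_{q+1}=\Lambda_i$, where $S_1,\dots,S_q$ are values of $\mathrm{tr}_i$ and $i<m$. Pick $x_j\in S_{j+1}\setminus S_j$ for $1\leq j\leq q$. By $\psi_i$, the sets $\mathrm{tr}_{i+1}(\{x_j\})$ form such a chain in $\Lambda_{i+1}$. Hence each of $\Lambda_1,\dots,\Lambda_m$ has at least $q$ worlds, and there are at least $mq$ in all.

**Theorem 2.** *The entailment problem is Π₂ᵖ-complete for the BOB operators. The same holds for every subclass that is defined by finitely many postulates and contains the AGM operators.*

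This covers the AGM and IOB operators, as well as the transitive (TBOB) and $z$-transitive (ZTBOB) subclasses of Booth and Varzinczak.

### 3.2 Computing Representation Results

Postulates can also be translated into conditions on the ordering and, for universal conditions, back again. Different biorders may generate the same structure, so for the second direction we use the *revealed relation*: $x\preceq_C y$ iff $x\in C(\{x,y\})$. It is obtained from $\preceq$ by deleting the pairs whose first member is dissonant, and it is a biorder generating the same structure.

**Theorem 3.**

*(i) From any postulate one can compute a first-order sentence that holds in a finite biorder iff the generated structure satisfies the postulate.*

*(ii) From any universal first-order sentence about a binary relation one can compute a postulate that holds in a structure generated by a biorder iff the revealed relation satisfies the sentence.*

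**Corollary 1.** *Given a finite set $\Gamma$ of postulates and a universal sentence $\theta$, it is decidable whether the BOB operators satisfying $\Gamma$ are exactly those whose revealed relation satisfies $\theta$.*

Reflexivity, transitivity and $z$-transitivity are universal conditions, and they pass to the revealed relation. So, once the BOB operators themselves have been characterised, the representation theorems for IOB, TBOB and ZTBOB revision become instances of a decidable problem.

### 3.3 Non-prioritised Revision

The non-prioritised operator derived from a BOB operator returns $C(S)$ if this is non-empty, and $C(W)$ otherwise. Postulates on such operators are understood by interpreting $c$ as the modified function. The statement that $\alpha$ is credible is then the test $c(\alpha)\models\alpha$, so closure conditions on the credible set are postulates too.

**Corollary 2.** *Entailment is Π₂ᵖ-complete for the non-prioritised operators derived from the BOB, from the ZTBOB and from the TBOB operators.*

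In particular, any strengthening of the conditions on the credible set that is written as a postulate can be checked mechanically for consistency and redundancy.

## 4 Entailment over Partial Orders

Partial orders generalise interval orders in another direction: DR is given up, while CCM and WDR are kept. Deep worlds can still be discarded. However, the sets of predecessors of the remaining worlds need not be nested, so each layer may be exponentially larger than those below it. Postulates can force this growth.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. Tower is the class of problems solvable in time $\mathrm{tow}(f(n))$ for some elementary function $f$, with completeness taken under elementary reductions (Schmitz 2016).

**Theorem 4.** *The entailment problem for $\mathsf B(\mathrm{DO},\mathrm{CCM},\mathrm{WDR})$, the class of basic operators generated by partial orders, is Tower-complete.*

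The problem is therefore decidable, but no fixed stack of exponentials bounds the time needed or the size of a smallest counterexample.

## 5 Undecidability and the Classification

Beyond biorders and partial orders, revision can move from one world to another along arbitrarily long paths while keeping those worlds apart. This is enough to describe computations. Recall that a Π₁⁰-complete problem is equivalent to the complement of the halting problem.

**Theorem 5.** *The entailment problem is Π₁⁰-complete for each of the following classes:*

*(i) $\mathsf B(\mathrm{SE})$;*

*(ii) $\mathsf B(\mathrm{DO},\mathrm{WDR})$, the basic operators generated by acyclic relations;*

*(iii) $\mathsf B(\mathrm{DO},\mathrm{CCM})$, the revision counterpart of preferential inference;*

*(iv) the operators $\mathcal{KB}*\alpha=(\mathcal{KB}*_1\alpha)\cap(\mathcal{KB}*_2\alpha)$, where $*_1$ and $*_2$ are IOB operators.*

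For these classes, then, no effective proof system is sound and complete for entailment over finite languages. The construction for (i) has a further consequence.

**Corollary 3.** *It is undecidable whether a finite set of postulates is satisfied by some basic operator. It is also undecidable whether it is satisfied by exactly the AGM operators.*

We can now give the full classification.

**Theorem 6.** *Let $\Sigma\subseteq\{\mathrm{DO},\mathrm{SE},\mathrm{DR},\mathrm{CCM},\mathrm{WDR}\}$. The entailment problem for $\mathsf B(\Sigma)$ is*

- *Π₂ᵖ-complete, if $\Sigma$ contains DO and at least one of DR and SE;*
- *Tower-complete, if $\Sigma=\{\mathrm{DO},\mathrm{CCM},\mathrm{WDR}\}$;*
- *Π₁⁰-complete in all other cases.*

So, among these theories, entailment is elementary exactly when all the operators are based on biorders.

## 6 Related Work

The closest work is that of Turán and Yaggie (2014; 2015), who formalised postulates in order to ask which classes of partial orders can be characterised by them. They translate postulates into monadic second-order logic, and show that over partial orders characterisability is incomparable with first-order definability. Theorem 3 shows that over biorders it implies first-order definability. Their results concern definability rather than entailment.

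The satisfiability of a single formula under a *fixed* list of axioms has been studied for conditional logics by Friedman and Halpern (1994), and for choice functions by Cantone, Giarlotta and Watson (2017) and Cantone et al. (2023). In our terms this corresponds to the case $\Gamma=\emptyset$, and Lemma 1 is a selection argument of the kind familiar from that setting. Our problem differs in taking universally quantified premises as input.

In social choice, Tang and Lin (2009) and Geist and Endriss (2011) reduce impossibility theorems to small base cases that a solver can check. Geist and Endriss do so through a preservation theorem for a syntactic class of axioms. Theorem 1 plays a similar role for axioms that need not be preserved by arbitrary restrictions.

Several of our techniques have antecedents. The merging step in the proof of Theorem 4 is the argument behind the local finiteness of transitive modal logics of finite depth (Segerberg 1971). The lower bound combines the iterated powersets familiar from non-elementary lower bounds (cf. Stockmeyer 1974) with Trakhtenbrot's (1950) encoding of machines. Undecidability of consequence between modal axioms is also well known (Chagrov and Zakharyaschev 1997). The task in Theorem 5 is to carry out an encoding while obeying the supplementary postulates.

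## 7 Concluding Remarks

We have (*i*) given a quadratic bound, optimal up to a constant, on counterexamples to entailments over biorders, (*ii*) shown how to compute the condition on biorders expressed by a postulate, and (*iii*) determined the complexity of entailment for every combination of five supplementary postulates with the basic ones. The results give a further reason to be interested in biorders. They relax the AGM theory considerably, even giving up Consistency, at no cost in the complexity of reasoning about postulates.

Our upper bounds do not cover postulates that relate different belief sets, that concern iterated revision, or that quantify existentially over sentences. Nor do we treat infinite languages. Iterated revision of biorders seems the most interesting case to examine next.

## References

Alchourrón, C.; Gärdenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *J. Symbolic Logic* 50.

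Booth, R., and Varzinczak, I. 2026. Interval orders, biorders and credibility-limited belief revision. arXiv:2604.27156.

Cantone, D.; Giarlotta, A.; and Watson, S. 2017. The satisfiability problem for Boolean set theory with a choice correspondence. In *Proc. GandALF*.

Cantone, D.; Giarlotta, A.; Maugeri, P.; and Watson, S. 2023. The satisfiability problem for Boolean set theory with a rational choice correspondence. In *Proc. ICTCS*.

Chagrov, A., and Zakharyaschev, M. 1997. *Modal Logic*. Oxford University Press.

Friedman, N., and Halpern, J. 1994. On the complexity of conditional logics. In *Proc. KR*.

Geist, C., and Endriss, U. 2011. Automated search for impossibility theorems in social choice theory: Ranking sets of objects. *JAIR* 40.

Katsuno, H., and Mendelzon, A. 1991. Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52.

Moulin, H. 1985. Choice functions over a finite set: A summary. *Social Choice and Welfare* 2.

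Rott, H. 2001. *Change, Choice and Inference*. Oxford University Press.

Schmitz, S. 2016. Complexity hierarchies beyond elementary. *ACM Trans. Computation Theory* 8.

Segerberg, K. 1971. *An Essay in Classical Modal Logic*. Uppsala University.

Stockmeyer, L. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT.

Tang, P., and Lin, F. 2009. Computer-aided proofs of Arrow's and other impossibility theorems. *Artificial Intelligence* 173.

Trakhtenbrot, B. 1950. The impossibility of an algorithm for the decision problem on finite classes. *Doklady AN SSSR* 70.

Turán, G., and Yaggie, J. 2014. Non-characterizability of belief revision: An application of finite model theory. arXiv:1403.6512.

Turán, G., and Yaggie, J. 2015. Characterizability in belief revision. In *Proc. IJCAI*.

## Appendix: Proofs

### A. Biorders

**Proof of Lemma 1.** Fix a refuting assignment. For each subterm $c(t)$ such that $t$ has a non-empty value, put into $X_0$ a world of least upper rank in that value. For each false test $t\equiv\bot$, put into $X_0$ a world in the value of $t$.

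Let $X\supseteq X_0$, and intersect the assignment with $X$. By induction, the new value of each subterm is its old value intersected with $X$. In the case of $c(t)$, this holds because the least upper rank in the value of $t$ is unchanged. So all tests keep their truth values. ∎

**Proof of Lemma 2.** Let $X$ be an $m$-core, and let $\psi$ have rank at most $m$. Take an assignment in the restriction to $X$, and write $t^X$ for the value of a subterm $t$ of $\psi$. We construct an assignment in $W$ that gives all tests the same truth values.

Define $\pi:W\to X$ as follows. On $X$ it is the identity. If $y\notin X$ has a stand-in, let $\pi(y)$ be one. Otherwise there is a chain $x_0\lhd\dots\lhd x_m\lhd y$ with all $x_j\in X$. By (1) and transitivity, each set $c(t)^X$ contains $x_j$ for at most one index $j$. There are at most $m$ such sets, so some $x_j$ lies in none of them. Let $\pi(y)$ be this $x_j$. In every case $U(\pi(y))\leq U(y)$.

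Assign $\pi^{-1}(\alpha^X)$ to each variable $\alpha$. We claim that every subterm $t$ gets the value $\pi^{-1}(t^X)$. The Boolean cases are immediate. For $c(t)$, put $S=t^X$ and $S'=\pi^{-1}(S)$, and assume $S\neq\emptyset$, the other case being trivial. Since $S\subseteq S'$ and $\pi$ does not raise upper ranks, $U(S')=U(S)$. This number is $U(u)$ for some $u\in X$. Let $y\in S'$.

- If $\pi(y)$ is $y$ or a stand-in for $y$, then $L(y)\leq U(u)$ iff $L(\pi(y))\leq U(u)$. So $y\in C(S')$ iff $\pi(y)\in C(S)$.
- Otherwise $\pi(y)\notin C(S)$ by the choice of $\pi(y)$. Also $\pi(y)\lhd y$ and $\pi(y)\in S'$, so $y\notin C(S')$ by (1).

This proves the claim. As $\pi$ is onto, the tests agree. Hence, if $\psi$ holds in $W$, it holds in $X$. ∎

**Proof of Lemma 3.** If there are dissonant worlds, let $z$ be one of least upper rank and put $X_1=X_0\cup\{z\}$. Otherwise put $X_1=X_0$. Every dissonant $y$ is $m$-deep over $X_1$, since $z\lhd\dots\lhd z\lhd y$.

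List $W$ by non-decreasing upper rank. We scan the list and select some of the worlds. The *parent* of a non-dissonant world $y$ is the last selected $u$ with $U(u)<L(y)$, or a formal root if there is no such $u$. Every $u$ with $U(u)<L(y)$ precedes $y$ in the list, so the parent is known when $y$ is reached and never changes. A parent $u$ other than the root satisfies $u\lhd y$.

Select $y$ if it belongs to $X_1$, or if all of the following hold:

- $y$ is non-dissonant;
- $y$ is not $m$-deep over the worlds selected so far;
- no non-dissonant world selected so far has the same parent as $y$.

Let $X$ be the set of selected worlds. Suppose $y\notin X$ is not $m$-deep over $X$. Then $y$ is non-dissonant and shares its parent with an earlier non-dissonant $x\in X$. The sets $\{u\in X\mid U(u)<L(x)\}$ and $\{u\in X\mid U(u)<L(y)\}$ are initial segments of $X$ that end at that parent, or are both empty, so they coincide. Thus $x$ is a stand-in for $y$, and $X$ is an $m$-core.

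The members of $X\setminus X_1$ have pairwise distinct parents. So $X$ splits into at most $|X_1|+1$ sequences, each of which starts with a member of $X_1$ or with the child of the root, and continues from parent to child outside $X_1$. Each sequence is a $\lhd$-chain. It has at most $m+1$ members, since an $(m+2)$-th would have been $m$-deep when it was scanned. Hence $|X|\leq(m+1)(|X_0|+2)$.

Finally, add unselected worlds, starting from the end of the list, until there are $N$ in all. Deep worlds remain deep. If $y$ is still unselected and $x$ is its stand-in as above, then each added world $u$ satisfies $U(u)\geq U(y)\geq\max(L(x),L(y))$. So $x$ remains a stand-in for $y$. ∎

**Proof of Theorem 1.** Let $n$ be the stated bound, and take a counterexample with more than $2^n$ worlds. Lemma 1 gives a set $X_0$, and Lemma 3 gives an $m$-core $X\supseteq X_0$ with exactly $2^n$ worlds. The restriction to $X$ is generated by a biorder and refutes $\varphi$. By Lemma 2 it satisfies $\Gamma$, and also the rank-one postulate $c(\top)\not\equiv\bot$. So it is a BOB operator, as required. ∎

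**Proof of Theorem 2.** *(Membership)* Add the postulates defining the subclass to $\Gamma$. By Theorem 1, non-entailment is witnessed by polynomially many worlds, their ranks, and an assignment falsifying $\varphi$, such that every assignment makes each member of $\Gamma$ true. Only the relative order of the ranks matters, so they may be taken below $2|W|$. This is a Σ₂ᵖ condition.

*(Hardness)* Take a quantified Boolean formula $\exists x_0\dots x_{n-1}\forall\bar y\,\theta$. Let $s_i$ say that $\beta\wedge\Lambda_i$ and $\neg\beta\wedge\Lambda_i$ are both consistent. Let $G$ say that, for each $i<n$, exactly one of $s_{2i}$ and $s_{2i+1}$ holds. Obtain $\theta'$ from $\theta$ by replacing $x_i$ with $s_{2i}$ and $y_j$ with $\gamma_j\not\equiv\bot$. Put $\Gamma=\{G\to\theta'\}$ and $\varphi=\neg G$.

In a counterexample, some $\beta$ satisfies $G$. Letting each $\gamma_j$ range over $\bot$ and $\top$ shows that the truth values of the $s_{2i}$ witness the formula.

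Conversely, given a witness $\bar x$, take a total preorder whose layers $2i$ and $2i+1$ have sizes $2$ and $1$ if $x_i$ is true, and sizes $1$ and $2$ otherwise. Add a last layer to make the number of worlds a power of two. Some $\beta$ satisfies $G$, and every such $\beta$ gives $s_{2i}$ the truth value $x_i$. So this AGM operator is a counterexample. ∎

**Proof of Theorem 3.** *(i)* A *type* is a set of subterms of $\varphi$ that respects $\top$, $\neg$ and $\wedge$. A *sketch* consists of:

- a list of types $\tau_1,\dots,\tau_k$, with $0\leq k\leq w(\varphi)$, such that $\varphi$ is false when each test $t\equiv\bot$ is read as "$t$ belongs to no $\tau_i$";
- for each subterm $c(t)$ with $t$ in some $\tau_i$, an index $i(t)$ with $t\in\tau_{i(t)}$.

Given a sketch and worlds $x_1,\dots,x_k$, say that a world $y$ *fits* a type $\tau$ if the following conditions hold.

- If $t\in\tau$, and either $t\equiv\bot$ is a test or $c(t)$ is a subterm, then $t$ belongs to some $\tau_i$.
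- For each subterm $c(t)$, we have $c(t)\in\tau$ iff $t\in\tau$ and $y\preceq x_{i(t)}$.
- For each subterm $c(t)$ with $t\in\tau$, we have $\forall v\,(v\preceq x_{i(t)}\to v\preceq y)$.

We claim that $\varphi$ is refuted iff, for some sketch, there are distinct $x_1,\dots,x_k$ such that each $x_i$ fits $\tau_i$ and every world fits some type. There are finitely many sketches and types, so this is a computable first-order condition, and its negation is the required sentence.

If $\varphi$ is refuted, take the worlds chosen in Lemma 1, and give every world its actual type under the refuting assignment.

Conversely, give each $x_i$ the type $\tau_i$, and each other world some type that it fits. This determines an assignment. By induction, the value of each subterm is the set of worlds whose type contains it. For $c(t)$, the third condition shows that a world $y$ in the value of $t$ is selected iff $y\preceq x_{i(t)}$, and the second condition then applies. By the first condition, the tests have the truth values given by the sketch. So $\varphi$ is refuted.

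*(ii)* Let the sentence be $\forall x_1\dots x_k\,\theta_0$, with $\theta_0$ quantifier-free. Write $\alpha\sqsubseteq\beta$ for $\alpha\models c(\alpha\vee\beta)$. The antecedent of the postulate says that:

- $\alpha_1,\dots,\alpha_k$ are consistent, and any two are equivalent or disjoint;
- for all $i$ and $j$, either $\alpha_i\sqsubseteq\alpha_j$ or $\alpha_i\wedge c(\alpha_i\vee\alpha_j)\equiv\bot$.

The consequent is $\theta_0$ with $\alpha_i$, $\sqsubseteq$ and $\equiv$ in place of $x_i$, the relation symbol and equality.

Singletons satisfy the antecedent, so the postulate implies the sentence. Conversely, given sets satisfying the antecedent, choose $x_i\in\alpha_i$ of least upper rank, making the same choice for equal sets. Then $U(\alpha_i\cup\alpha_j)=U(\{x_i,x_j\})$. So $x_i\preceq_C x_j$ iff $x_i\in C(\alpha_i\cup\alpha_j)$, which holds iff $\alpha_i\sqsubseteq\alpha_j$. Hence the sentence implies the postulate. ∎

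**Proof of Corollary 1.** Translate $\theta$ by Theorem 3(ii), and decide the entailments in both directions by Theorem 2. ∎

**Proof of Corollary 2.** Working from the inside out, replace each subterm $c(t)$ by a fresh variable $\beta$, and add to the antecedent
$$\big(c(t)\not\equiv\bot\text{ and }\beta\equiv c(t)\big)\quad\text{or}\quad\big(c(t)\equiv\bot\text{ and }\beta\equiv c(\top)\big).$$
In polynomial time, this turns a postulate on the derived operator into an equivalent postulate on the underlying one. Membership follows from Theorem 2. The hardness reduction applies unchanged, because in the operator it constructs only consistent sentences are used as inputs. ∎

### B. Padding

For the remaining lower bounds we first construct structures of arbitrary size and then turn them into basic operators. Given $M=(W,C)$ and a non-empty finite set $K$ disjoint from $W$, let $M^K$ be the structure on $K\cup W$ that selects $S\cap K$ from $S$ if this is non-empty, and $C(S)$ otherwise.

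**Lemma 4.** *If $M$ satisfies Consistency and a set $\Sigma$ of supplementary postulates, then $M^K\in\mathsf B(\Sigma)$ for a suitable $K$. Moreover, from $\Gamma$ and $\varphi$ one can compute, in polynomial time, $\Gamma^+$ and $\varphi^+$ such that:*

*(i) if $M$ satisfies $\Gamma$ and refutes $\varphi$, then $M^K$ satisfies $\Gamma^+$ and refutes $\varphi^+$;*

*(ii) every structure satisfying $\Gamma^+$ and refuting $\varphi^+$ has a restriction satisfying $\Gamma$ and refuting $\varphi$.*

*Proof.* Choose $K$ so that $|K\cup W|$ is a power of two. The basic postulates are immediate. An instance of DO, DR or WDR holds outright if $S\cup T$ meets $K$, and an instance of SE or CCM holds outright if $S$ meets $K$. All other instances are inherited from $M$.

Obtain $\psi^+$ from $\psi$ by conjoining every variable, every $\top$ and every negated term with $\neg c(\top)$. A structure $(V,C)$ with $C(V)\neq V$ satisfies $\psi^+$ iff its restriction to $V\setminus C(V)$ satisfies $\psi$. Let $\Gamma^+$ consist of $\neg c(\top)\not\equiv\bot$ and the $\psi^+$ for $\psi\in\Gamma$. Both claims follow. ∎

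### C. Partial Orders

**Proof of Theorem 4.** *(Membership)* Add the basic postulates to $\Gamma$, and let $m$ bound the ranks in $\Gamma$. Take a counterexample generated by a strict partial order $\prec$, with an assignment to the $v$ variables of $\varphi$ that refutes it.

Let $X_0$ contain the values of all subterms $c(t)$ of $\varphi$, together with one witness for each false test. This is a union of at most $w(\varphi)$ antichains. Every restriction containing $X_0$ refutes $\varphi$, by the induction of Lemma 1, because it retains all minimal elements of the relevant sets. We shrink the structure in two phases.

*Deletion.* Suppose some $y\notin X_0$ lies above a chain $x_0\prec\dots\prec x_m$, and delete $y$. To see that $\psi\in\Gamma$ is preserved, take an assignment on the remaining worlds. The values of the subterms $c(t)$ of $\psi$ are antichains, so some $x_j$ lies in none of them. Put $y$ in the same variables as $x_j$. Adding $y$ to a set that contains $x_j$ does not change its minimal elements. So, by induction, each subterm keeps its value on the remaining worlds, and contains $y$ iff it contains $x_j$. The tests therefore agree.

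Repeat this while possible. Afterwards, only the lowest $m+1$ members of a chain can lie outside $X_0$. So every chain has at most $H=m+1+w(\varphi)$ members.

*Merging.* Suppose distinct worlds $x$ and $y$ have the same predecessors and belong to the same variables of the refuting assignment. Delete $y$, and put $x$ below everything that was above $y$. The result is a strict partial order. Let $\pi$ send $y$ to $x$ and fix all other worlds. For every $u$, it maps the predecessors of $u$ onto the new predecessors of $\pi(u)$. Hence $\pi^{-1}$ commutes with taking minimal elements, and chains do not get longer. Every assignment in the new structure lifts along $\pi$, and the refuting assignment is such a lift. So $\Gamma$ still holds and $\varphi$ is still refuted.

Repeat this while possible. Afterwards, if $n_d$ is the number of worlds in the first $d$ layers, we have $n_0=0$ and $n_{d+1}\leq2^{v+n_d}$. Iterating this recurrence $H$ times gives a bound $B$ on the number of worlds.

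Each step of either phase removes exactly one world. So we may stop at a power of two, and obtain a counterexample operator with at most $2B$ worlds. Exhaustive search up to this size puts the problem in Tower.

*(Hardness)* Restrictions of partial orders are partial orders. By Lemma 4, we may therefore work with partial orders of arbitrary finite size. There are three steps.

*Step 1: encoding sorted structures.* Consider a finite list of sorts, and binary relation symbols $R\subseteq A\times B$ in which the sort $B$ precedes the sort $A$. Number the sorts and the relation symbols by distinct integers $1,\dots,\ell$, so that the number of each $R$ lies between those of $B$ and $A$. Put
$$\mathrm{abv}(t,s)=t\wedge\neg c(t\vee s).$$
When $t$ is an antichain, this is the set of members of $t$ that lie above some member of $s$.

Let $p$ be a variable. For a sort or relation symbol $E$ with number $i$, put $\hat E=\mathrm{abv}(\Lambda_i,p)$. In any partial order, any value of $p$ defines a sorted structure: the sort $A$ is the set $\hat A$, and $aRb$ holds iff $b\prec e\prec a$ for some $e\in\hat R$. The term
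$$\langle R\rangle\alpha=\mathrm{abv}\big(\hat A,\mathrm{abv}(\hat R,\alpha\wedge\hat B)\big)$$
denotes $\{a\in\hat A\mid aRb\text{ for some }b\in\alpha\cap\hat B\}$. Let $G$ say that $p$ is consistent, $p\models\Lambda_0$, and $\mathrm{abv}(\Lambda_1,p)\not\equiv\Lambda_1$.

Every finite sorted structure arises in this way from a partial order in which exactly one value of $p$ satisfies $G$. To build it, take a chain $s_0\prec\dots\prec s_\ell$, a further world $o$, the elements of the sorts, and one world for each pair in each relation. Put each world belonging to the symbol with number $i$ above $o$ and $s_{i-1}$. Put the world for $(a,b)\in R$ above $b$ and below $a$. Close transitively.

Then $\Lambda_0=\{s_0,o\}$. For $i\geq1$, the layer $\Lambda_i$ consists of $s_i$ and the worlds of symbol $i$. All of $\Lambda_1$ is above $s_0$, while no $s_i$ is above $o$. So $G$ holds exactly for $p=\{o\}$, and then each $\hat E$ is as intended. Finally, the world for $(a,b)\in R$ has only $a$ above it in $\hat A$, and only $b$ below it in $\hat B$.

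*Step 2: forcing a tower.* Use sorts $D_0,\dots,D_n$ and relations $I_i,O_i\subseteq D_{i+1}\times D_i$. Define
$$\mathrm{pt}_0(\alpha)=\hat D_0,\qquad\mathrm{pt}_{i+1}(\alpha)=\hat D_{i+1}\wedge\neg\langle I_i\rangle\neg\alpha\wedge\neg\langle O_i\rangle\alpha.$$
Consider the following conditions, for all $\alpha$ and $\beta$.

- (a) For $i\leq n$: $\mathrm{pt}_i(\alpha)$ is consistent, and entails $\beta$ or entails $\neg\beta$.
- (b) For $i<n$: $\langle I_i\rangle\mathrm{pt}_i(\alpha)\equiv\hat D_{i+1}\wedge\neg\langle O_i\rangle\mathrm{pt}_i(\alpha)$.

For $i=0$, condition (a) says that $D_0$ is a singleton. Suppose that $\mathrm{pt}_i$ ranges exactly over the singletons of $D_i$. Then (b) says that $O_i$ is the complement of $I_i$. Given this, $\mathrm{pt}_{i+1}(\alpha)$ is the set of those $y\in D_{i+1}$ whose set of $I_i$-successors is $\alpha\cap D_i$. So (a) for $i+1$ says that taking $I_i$-successors is a bijection from $D_{i+1}$ onto the powerset of $D_i$. In that case $\mathrm{pt}_{i+1}$ ranges exactly over the singletons of $D_{i+1}$.

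Thus (a) and (b) describe precisely the iterated powersets of a singleton, and they force $|D_n|=\mathrm{tow}(n)$.

*Step 3: the reduction.* It is Tower-hard to decide, given $n$ in unary and a first-order sentence $\chi$, whether $\chi$ has a model of size $\mathrm{tow}(n)$. Indeed, Trakhtenbrot's encoding turns a machine and an input into a sentence that, for $N$ exceeding the input length, has a model of size $N$ iff the machine accepts in fewer than $N$ steps.

Skolemise $\chi$ and replace functions by their graphs. This preserves the sizes of models. It leaves a universal relational sentence together with sentences of the form $\forall\bar x\exists y\,Q(\bar x,y)$.

For each $r$-ary relation symbol $Q$, add a sort $T_Q$ and relations $Q_1,\dots,Q_r\subseteq T_Q\times D_n$. Read $Q(u_1,\dots,u_r)$ as saying that some element of $T_Q$ is $Q_j$-related to $u_j$ for all $j$. Every relation on $D_n$ can be represented in this way. Translate as follows:

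- a variable $x$ becomes $\mathrm{pt}_n(\alpha_x)$, and equality becomes $\equiv$;
- an atom $Q(x_1,\dots,x_r)$ becomes $\bigwedge_j\langle Q_j\rangle\mathrm{pt}_n(\alpha_{x_j})\not\equiv\bot$;
- $\exists y\,Q(\bar x,y)$ is translated in the same way, with $\hat D_n$ in the last place.

Let $\Gamma$ consist of these translations and of (a) and (b), each under the antecedent $G$. By Steps 1 and 2, some partial order satisfies $\Gamma$ and refutes $\neg G$ iff $\chi$ has a model of size $\mathrm{tow}(n)$. Since Tower is closed under complement, the result follows. ∎

### D. Undecidability

A *forward algebra* is a set $\{0,\dots,n\}$, with $n\geq1$, equipped with constants $0$ and $1$ and unary functions $f_1,\dots,f_k$. We require that $f_g(0)=0$, and that for each $e$ either $f_g(e)=0$ or $f_g(e)>e$.

**Lemma 5.** *From a Turing machine one can compute a quantifier-free formula $\theta(x)$, in unary function symbols and constants $0$ and $1$, with the following properties. If the machine halts on the empty input, then $\forall x\,\theta$ holds in a forward algebra. If $\forall x\,\theta$ has a finite model, then the machine halts on the empty input.*

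*Proof.* We may assume that the machine works on cells $1,2,\dots$, never repeats a configuration, and erases its tape before halting. Let $d(i,j)$ be the content of cell $i$ at time $j$, including the state if the head is there. Let the head disappear after halting.

Write $\square$ for the blank. Then $d(0,j)=\square$, $d(1,0)$ is a fixed symbol $s_0$, and $d(i,0)=\square$ for $i\geq2$. For a computable $\delta$ with $\delta(\square,\square,\square)=\square$, we have
$$d(i+1,j+1)=\delta\big(d(i,j),d(i+1,j),d(i+2,j)\big).$$
If the machine halts, only finitely many entries are non-blank. Otherwise the rows of $d$ are pairwise distinct.

Use function symbols $h$, $v$, $\mathit{col}$, $\mathit{row}$, and one symbol $f_s$ for each non-blank $s$. Let the label $\lambda(x)$ be the first $s$ with $f_s(x)\neq0$, or $\square$ if there is none. Conditions on labels are quantifier-free. Let $\theta(x)$ say:

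1. $hvx=vhx$ and $\lambda(hvx)=\delta(\lambda(x),\lambda(hx),\lambda(hhx))$;
2. $\mathit{col}(1)=0$, $\lambda(h1)=s_0$ and $\mathit{row}(hh1)=0$;
3. if $\mathit{col}(x)=0$, then $\lambda(x)=\square$ and $\mathit{col}(vx)=0$;
4. if $\mathit{row}(x)=0$, then $\lambda(x)=\square$ and $\mathit{row}(hx)=0$.

In any model, induction on $j$ gives $\lambda(h^iv^j1)=d(i,j)$. In a finite model, $v^j1=v^{j'}1$ for some $j\neq j'$. So two rows coincide, and the machine halts.

Conversely, suppose it halts. Choose $N\geq3$ so that all non-blank entries have $i,j<N$. Number the cells of this square $1,\dots,N^2$, row by row, and put $n=N^2+1$. All functions send $0$ and $n$ to $0$. On cells they act as follows:

- $h$ and $v$ increase $i$ and $j$ respectively, with value $0$ on leaving the square;
- $f_s$ is $n$ on the cells labelled $s$, and $0$ on the others;
- $\mathit{col}$ is $0$ on the cells $(0,j)$, and $n$ on the others;
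- $\mathit{row}$ is $0$ on the cells $(i,0)$ with $i\geq2$, and $n$ on the others.

This is a forward algebra satisfying $\forall x\,\theta$. ∎

Say that a class of structures *simulates forward algebras* if from $k$ one can compute a condition $G$ on parameter variables $\bar p$, and terms $R(\alpha),T_1(\alpha),\dots,T_k(\alpha)$ that may contain $\bar p$, with the following property. For each forward algebra with $k$ functions, there is a structure in the class in which $G$ is satisfiable. Moreover, for every $\bar p$ satisfying $G$ there, there are distinct sets $E_0=\emptyset,E_1,\dots,E_n$ such that:

- $R$ sends every set to some $E_e$, fixes each $E_e$, and sends $W$ to $E_1$;
- $T_g(E_e)=E_{f_g(e)}$ for all $g$ and $e$.

**Lemma 6.** *Suppose a class simulates forward algebras. From a machine one can compute a finite $\Gamma$ with the following properties. If the machine halts, some structure in the class satisfies $\Gamma$ and refutes $\neg G$. If any structure at all does so, the machine halts.*

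*Proof.* Obtain $\theta^*$ from the formula of Lemma 5 by replacing $x$, $0$, $1$, $f_g$ and equality with $R(\alpha)$, $R(\bot)$, $R(\top)$, $T_g$ and $\equiv$. Let $\Gamma$ say that $G$ implies $\theta^*$, and that $G$ implies $R(T_g(R(\alpha)))\equiv T_g(R(\alpha))$ for each $g$.

If the machine halts, take a structure simulating the forward algebra of Lemma 5. Conversely, if $\Gamma$ holds and $\bar p$ satisfies $G$, then the range of $R$ is closed under the $T_g$ and is a finite model of $\forall x\,\theta$. ∎

**Proof of Theorem 5.** Counterexamples can be enumerated, so all four problems are in Π₁⁰. By Lemmas 4 and 6, for (i)–(iii) it suffices to simulate forward algebras by structures satisfying Consistency and the postulates concerned. Fix a forward algebra.

*(i) Subexpansion.* Let $A=\{0,\dots,n\}$, add markers $m_1,\dots,m_k$, and order the worlds by $0<\dots<n<m_1<\dots<m_k$. For $1\leq e\leq n$ and $1\leq g\leq k$, call the set $S_{e,g}=(A\setminus\{e\})\cup\{m_g\}$ *special*. Put
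$$C(S_{e,g})=\begin{cases}\{x\in A\setminus\{e\}\mid x<f_g(e)\}&\text{if }f_g(e)\neq0,\\ A\setminus\{e\}&\text{otherwise.}\end{cases}$$
If $S$ properly contains a special set, put $C(S)=S\cap A$. For every other non-empty $S$, put $C(S)=\{\min S\}$. These cases are exclusive, since all special sets have the same size. Consistency holds because $0$ is selected in the first two cases.

For SE, it is enough to consider $T\subsetneq S$ with $C(S)\cap T\neq\emptyset$. If $S$ properly contains a special set, then $T$ meets $A$, so $C(T)\subseteq T\cap A\subseteq C(S)$. Otherwise $T$ contains no special set, and $C(T)=\{\min T\}$. As $C(S)$ is an initial segment of $S$ that meets $T$, it contains $\min T$.

Here $\Lambda_0=A$, $c(\Lambda_0)=\{0\}$ and $\Lambda_g=\{m_g\}$. Use no parameters, let $G$ be trivially true, and put $E_e=\{e\}$ for $e\geq1$. Writing $s$ for $\Lambda_0\wedge\neg\alpha$, define
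$$R(\alpha)=c\big(\alpha\wedge\Lambda_0\wedge\neg c(\Lambda_0)\big),\qquad T_g(\alpha)=c\big(s\wedge\neg c(s\vee\Lambda_g)\big).$$
The term $R$ selects the least positive number in $\alpha$, if there is one. For $\alpha=\{e\}$, the set $s\vee\Lambda_g$ is $S_{e,g}$. Its unselected part within $A$ has least element $f_g(e)$ if $f_g(e)\neq0$, and is empty otherwise. For $\alpha=\emptyset$, all of $A$ is selected, so $T_g(\emptyset)=\emptyset$. This is a simulation.

*(ii) Acyclic relations.* The worlds are markers $m_0,\dots,m_{k+1}$, a world $o$, and the pairs $(e,i)$ with $1\leq e\leq n$ and $0\leq i\leq k+1$. Define the relation *beats* as follows:

- $m_i$ beats $o$, every $m_j$ with $j>i$, and every pair $(e,j)$ with $j\neq i$;
- $o$ beats every pair;
- $(e,0)$ beats $(f_g(e),g)$ whenever $1\leq g\leq k$ and $f_g(e)\neq0$, and beats $(e',k+1)$ for all $e'>e$;
- $(e,i)$ beats $(e,0)$ for all $i\geq1$.

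List the markers in order, then $o$, and then the pairs by increasing $e$, with $(e,0)$ last among the pairs for $e$. Each world beats only later ones, so the relation is acyclic. Let $C(S)$ be the set of members of $S$ not beaten by any member of $S$. Then Consistency, DO and WDR hold.

We have $\Lambda_i=\{m_i\}$ for $i\leq k+1$, and $\Lambda_{k+2}=\{o\}$. Let $G$ say that $p_0\vee\dots\vee p_{k+1}$ is the complement of these layers, and that $p_i\models c(p_i\vee\Lambda_i)$ for each $i$. Its unique solution is $p_i=\{(e,i)\mid1\leq e\leq n\}$.

No member of $p_i$ beats another, so $\mathrm{abv}(p_i,s)$ is the set of members of $p_i$ beaten by some member of $s$. For $1\leq g\leq k+1$, put
$$T_g(\alpha)=\mathrm{abv}\big(p_0,\mathrm{abv}(p_g,\alpha\wedge p_0)\big),\qquad R(\alpha)=\alpha\wedge p_0\wedge\neg T_{k+1}(\alpha).$$
Let $E_e=\{(e,0)\}$ for $e\geq1$. Then $T_g$ acts as $f_g$ for $g\leq k$, and $R$ selects the least member of $\alpha\cap p_0$, if there is one. This is a simulation.

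*(iii) and (iv) Two interval orders.* Let $f_0$ be the identity, and put $r=2k+2$. For $0\leq g\leq k$, define
$$u(e,2g+2)=f_g(e),\qquad u(e,2g+1)=\max(f_g(e)-1,0).$$
The worlds are $o_1$, $o_2$, markers $m_1,\dots,m_r$, and two disjoint copies $A_1$ and $A_2$ of $\{1,\dots,n\}\times\{1,\dots,r\}$. *Row* $e$ of a copy is $\{e\}\times\{1,\dots,r\}$. For $\{j,j'\}=\{1,2\}$, let $C_j$ be generated by the following intervals.

| World | Interval |
|---|---|
| $o_{j'}$ | $[0,0]$ |
| $m_i$ | $[i,i]$ |
| $(e,i)\in A_j$ | $[i,\ r+u(e,i)]$ |
| $(e,i)\in A_{j'}$ | $[r+e,\ r+n]$ |
| $o_j$ | $[r+n+1,\ r+n+1]$ |

Put $C(S)=C_1(S)\cup C_2(S)$. Each $C_j$ satisfies Consistency, DO and CCM, and therefore so does $C$.

We have $\Lambda_0=\{o_1,o_2\}$. Let $G$ say that $p_1$ and $p_2$ partition $\Lambda_0$ into non-empty sets. Exchanging the indices $1$ and $2$ is an automorphism, so we may assume $p_j=\{o_j\}$. The world $o_j$ lies strictly below all others in the order for $j'$, and strictly above all others in the order for $j$. So the term
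$$c_j(t)=c\big((t\wedge\neg\Lambda_0)\vee p_j\big)\wedge\neg\Lambda_0$$
denotes $C_j(t\setminus\Lambda_0)$.

Form successive layers $\Lambda^j_1,\dots,\Lambda^j_r$ using $c_j$ in place of $c$. Then $\Lambda^j_i$ consists of $m_i$ and the pairs $(e,i)\in A_j$. What remains outside these layers and $\Lambda_0$ is $A_{j'}$. Hence both copies are denoted by terms, and we can put
$$F^j_g(\alpha)=A_{j'}\wedge c_j\big((\alpha\wedge\Lambda^j_{2g+2})\vee A_{j'}\big)\wedge\neg c_j\big((\alpha\wedge\Lambda^j_{2g+1})\vee A_{j'}\big).$$

For $t\subseteq\Lambda^j_i$, the part of $c_j(t\vee A_{j'})$ within $A_{j'}$ is the union of the rows $e$ with $r+e\leq U(t)$, where $U$ refers to the order for $j$. It is all of $A_{j'}$ if $t$ is empty. Three facts follow.

- Every value of $F^j_g$ is a union of rows of $A_{j'}$, and $F^j_g(\emptyset)=\emptyset$.
- $F^j_g$ sends row $e$ of $A_j$ to row $f_g(e)$ of $A_{j'}$, or to $\emptyset$ if $f_g(e)=0$.
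- $F^j_0$ sends a non-empty union of rows of $A_j$ to the copy in $A_{j'}$ of its least row.

Let $E_e$ be row $e$ of $A_1$ for $e\geq1$, and put
$$T_g(\alpha)=F^2_0(F^1_g(\alpha)),\qquad R(\alpha)=F^2_0(F^1_0(\alpha\wedge A_1)).$$
By the three facts this is a simulation, which proves (iii).

For (iv), note that padding $C$ with $K$ gives the union of the paddings of $C_1$ and $C_2$. These are IOB operators for the same belief set, whose set of models is $K$. A union of sets of models corresponds to an intersection of belief sets. So, when the machine halts, the counterexample for (iii) lies in class (iv). When it does not halt, Lemmas 4 and 6 show that there is no counterexample in any class. ∎

**Proof of Corollary 3.** In construction (i), $G$ is trivially true. So $\Gamma^+$ is satisfied by a basic operator if the machine halts, and by no structure otherwise. This proves the first claim.

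That operator violates DO. Indeed, before padding, $C(W)=A$, whereas $C(A)=\{0\}$ and $C(W\setminus A)=\{m_1\}$.

Now take the conjunction of the AGM postulates and the conjunction of $\Gamma^+$, written in disjoint sets of variables, and form their disjunction. An operator satisfies this postulate iff it is an AGM operator or satisfies $\Gamma^+$. So the postulate characterises exactly the AGM operators iff the machine does not halt. ∎

**Proof of Theorem 6.** Clearly SE implies CCM, and DR implies WDR. Under Consistency, SE also implies DR. For if $S\cup T$ is non-empty, then $C(S\cup T)$ meets one of the two sets, say $S$, and SE gives $C(S)\subseteq C(S\cup T)$.

If $\Sigma$ contains DO and one of DR and SE, then $\mathsf B(\Sigma)$ lies between the AGM and the BOB operators, and Theorem 2 applies. The second case is Theorem 4.

In the remaining cases, either $\mathrm{DO}\notin\Sigma$, or $\Sigma\subseteq\{\mathrm{DO},\mathrm{WDR}\}$, or $\Sigma\subseteq\{\mathrm{DO},\mathrm{CCM}\}$. Then $\mathsf B(\Sigma)$ contains class (i), (ii) or (iii) of Theorem 5, respectively. Entailment over the smaller class reduces to entailment over $\mathsf B(\Sigma)$ by adding its defining postulates to the premises. Membership in Π₁⁰ again follows by enumerating counterexamples. ∎
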